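# Potential Flows and Exact Realization of Analytic Measure-Preserving Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every injective real-analytic mapping with unit Jacobian determinant, defined near a convex body in $\mathbb R^n$, $n\ge2$, is exactly the time-one map of a smooth flow of that body whose velocity is the gradient of a function harmonic near the moving body. Such flows produce no other mappings. The Lipschitz constant of the velocity may have to be arbitrarily large, even for mappings that are $C^\infty$-close to the identity.

## 1 Introduction

A Lipschitz measure-preserving mapping carries the isoperimetric inequality of a convex body to its image. Abbasi-Yadkori (2016) uses this fact to bound the mixing time of the BallWalk on non-convex sets. He obtains such mappings as time-one maps of incompressible flows, and selects the flow by taking its velocity to be the gradient of a solution of Laplace's equation. This choice looks very restrictive. The velocity has no vorticity, and its values near one point determine it everywhere. In this paper we ask which mappings can still be obtained.

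A *potential flow* of a compact set $E\subset\mathbb R^n$ is a continuous family of mappings $\Phi_t:E\to\mathbb R^n$, $0\le t\le1$, such that
$$
\partial_t\Phi_t(x)=\nabla h_t(\Phi_t(x)),\qquad \Phi_0(x)=x,\qquad \nabla^2h_t=0 .
$$
Here $h_t(y)$ is required to be $C^\infty$ in $(t,y)$, and harmonic in $y$, on a neighborhood of $\{(t,\Phi_t(x)):t\in[0,1],\,x\in E\}$. A mapping is *reachable on $E$* if it agrees on $E$ with $\Phi_1$ for some potential flow.

Glass and Horsin (2010, 2012) use potential flows in a fixed vessel, in two and three dimensions, to steer the shape of a set of particles approximately; see also Horsin and Kavian (2016). They observe that analyticity rules out exact control for general smooth targets. For whole mappings, Agrachev and Kazandjian (2026) obtain approximate controllability from Lie bracket conditions. Agrachev and Caponigro (2009) obtain exact controllability when the available fields may be multiplied by arbitrary smooth functions, an operation that preserves neither harmonicity nor incompressibility. The next theorem prescribes the final position of every particle exactly, and shows that analyticity is the only new obstruction.

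**Theorem 1.** *Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior. A mapping $g:\Omega\to\mathbb R^n$ is reachable on $\Omega$ if and only if it is injective and extends to a real-analytic mapping on a neighborhood of $\Omega$ with $\det Dg=1$.*

In particular, every Lipschitz constant attained by such an analytic mapping onto a target $\Omega'$ is also attained through Laplace's equation. There is a physical reading as well. The velocity $\nabla h_t$ and the pressure $-\partial_th_t-|\nabla h_t|^2/2$ solve the Euler equations. So an ideal fluid at rest in $\Omega$ can be rearranged by any analytic diffeomorphism of $\Omega$ that preserves volume and orientation, by moving the wall through a closed loop of shapes.

Two features of the setting should be kept in mind. The body may be strongly deformed on the way, and $h_t$ is defined only near it, so this is not a theorem about a fixed vessel. Also, the "only if" part uses the requirement that $h_t$ be harmonic slightly beyond the moving body.

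Although no analytic mapping is lost, the velocity can be much larger than it would be with vorticity. For a potential flow of $\Omega$, let
$$
\Lambda=\int_0^1\max_{\Phi_t(\Omega)}\|D^2h_t\|\,dt .
$$
Grönwall's inequality bounds the Lipschitz constant of $\Phi_1$ by $e^\Lambda$. This bound can be arbitrarily poor for every flow that realizes a given mapping.

**Theorem 2.** *Let $\Omega$ be as in Theorem 1 and suppose that it contains the ball $B(0,d)$. For any potential flow of $\Omega$, the mapping $\Phi_1$ extends holomorphically to the complex ball of radius $de^{-3\Lambda}/(8n)$ around $0$. Consequently, the shears*
$$
g_\tau(x)=x+\frac{e^{-1/\tau}}{x_1^2+\tau^2}\,e_2,\qquad\tau>0,
$$
*are reachable and tend to the identity in $C^\infty(\Omega)$ as $\tau\to0$, but every potential flow that realizes $g_\tau$ has $\Lambda\ge\frac13\log\frac{d}{8n\tau}$.*

We now outline the proof of Theorem 1. Lie brackets of harmonic gradients span a dense set of divergence-free fields, so $g$ can be reached up to a small error. By Theorem 2, this error cannot in general be removed by a small potential flow. We show that a small flow does suffice when the error is holomorphic and small near a certain large subset of $\mathbb C^n$, the harmonic hull of $\Omega$. Stretching $\Omega$ linearly, which is itself a potential flow, changes the hull. We then factor an arbitrary small analytic error into finitely many mappings, each of which extends to the hull of one stretched copy of $\Omega$.

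### 1.1 Notation

The symbols $\nabla^2$, $\nabla\cdot$, $D$ and $D^2$ stand for the Laplacian, divergence, Jacobian and Hessian. The time-one map of a vector field $X$ is $e^X$, and $[X,Y]=(DY)X-(DX)Y$.

On $\mathbb C^n$, the product $\xi\cdot z=\sum_j\xi_jz_j$ is bilinear and $|z|$ is the Euclidean norm. The closed $\delta$-neighborhood of $\Omega$ in $\mathbb C^n$ is $\Omega^\delta$. The support function of a compact set $K\subset\mathbb C^n$ is $H_K(\xi)=\max_{z\in K}\operatorname{Re}\xi\cdot z$. Holomorphic mappings on a convex set $K$ are understood to be defined on its interior, and $\|\cdot\|_K$ is the supremum norm there.

For a holomorphic $f$, let $\mathcal Rf(z)=\frac12\big(f(z)+\overline{f(\bar z)}\big)$. We call $f$ *real* if $\mathcal Rf=f$. A *harmonic field* is the gradient of a real entire function with zero Laplacian. A vector $\zeta$ is *null* if $\zeta\cdot\zeta=0$, in which case $|\operatorname{Re}\zeta|=|\zeta|/\sqrt2$. For null $\zeta$ we put $Z_\zeta(z)=\zeta e^{\zeta\cdot z}$. Then $\mathcal R(\lambda Z_\zeta)$ is a harmonic field for every $\lambda\in\mathbb C$.

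The positive constants $c,C$ depend only on $n$ and the convex sets involved, and may change from line to line. The parameters $s,\rho>0$ are taken small in terms of the same data, so constant factors can be absorbed into $s^{-C}$ or $\rho^{-C}$.

## 2 Reachable Measure-Preserving Mappings

Given $g$ as in Theorem 1, our task is to construct a potential flow with $\Phi_1=g$. We assume that $0$ is an interior point of $\Omega$.

After a change of time we can make $h_t$ vanish near $t=0$ and $t=1$, so compositions of reachable mappings are reachable. Potential flows are preserved under conjugation by dilations. A symmetric positive definite matrix $A$ with $\det A=1$ is reachable on every compact set, using $h(x)=\frac12x\cdot(\log A)x$.

We will use two bracket identities. Let $\xi\in\mathbb R^n\setminus\{0\}$, let $\omega$ be a real unit vector orthogonal to $\xi$, and let $\zeta_\pm=\frac12(\xi\pm i|\xi|\omega)$. These two vectors are null, and
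$$
[Z_{\zeta_-},Z_{\zeta_+}]=\tfrac i2|\xi|^3\,\omega\,e^{\xi\cdot z}.\tag{1}
$$
Next, let $\xi\in\mathbb C^n$, let $\zeta$ be null, and suppose that $a=\xi\cdot\zeta\ne0$. If $b'\cdot(\xi+\zeta)=0$, then
$$
b'e^{(\xi+\zeta)\cdot z}=[Z_\zeta,\,be^{\xi\cdot z}],\qquad\text{where}\quad b=\frac{b'}a+\frac{b'\cdot\zeta}{a^2}\,\zeta\quad\text{and}\quad b\cdot\xi=0.\tag{2}
$$
Both follow from $[Z_\zeta,be^{\xi\cdot z}]=\big((\xi\cdot\zeta)b-(b\cdot\zeta)\zeta\big)e^{(\xi+\zeta)\cdot z}$.

Brackets are realized by commutators of flows (Mauhart and Michor, 1992). Given $X_1,\dots,X_j$, let $W^1_t=e^{tX_1}$ and $W^i_t=(W^{i-1}_t)^{-1}\circ e^{-tX_i}\circ W_t^{i-1}\circ e^{tX_i}$. Taylor expansion and induction give
$$
W_t^j=\mathrm{id}+t^j\,[X_j,[\dots,[X_2,X_1]]]+O(t^{j+1}).\tag{3}
$$

### 2.1 Approximation

The first step follows the method of Andersén and Lempert (1992) and Forstnerič and Rosay (1993), with (1) as the algebraic input.

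**Lemma 3.** *Let $g$ be injective on $\Omega$ and real-analytic near $\Omega$, with $\det Dg=1$. For some $\delta>0$, it extends to an injective holomorphic mapping near $\Omega^\delta$ and is a uniform limit on $\Omega^\delta$ of finite compositions of time-one maps of harmonic fields.*

*Proof.* Since $g$ is injective on $\Omega$ and locally invertible, it extends injectively to the interior $U$ of some $\Omega^{\delta_0}$. Let $R_t$ be a smooth path in $SL(n,\mathbb R)$ from $I$ to $Dg(0)$. The mappings
$$
g_t(z)=t\,g(0)+R_t\,Dg(0)^{-1}\,\frac{g(tz)-g(0)}t
$$
form a smooth path from the identity to $g$. They are real and injective on $U$, with unit Jacobian determinant. The velocity $V_t=(\partial_tg_t)\circ g_t^{-1}$ is therefore real and divergence-free on $g_t(U)$. This set is biholomorphic to a convex one, so the Poincaré lemma gives $(V_t)_j=\sum_k\partial_k\psi_{jk}$ for an antisymmetric holomorphic matrix $\psi$.

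A compact subset of $\mathbb R^n$ is polynomially convex. Hence $g_t(\Omega)$ has a compact polynomially convex neighborhood in $g_t(U)$. The same neighborhood works for nearby values of $t$. By compactness, there is $\delta>0$ such that for every $t$ one of these neighborhoods contains $g_t(\Omega^{3\delta})$ in its interior.

By the Oka–Weil theorem, $\psi$ is a uniform limit of polynomials on that neighborhood. Polynomials are in turn locally uniform limits of linear combinations of $e^{\xi\cdot z}$ with $\xi\in\mathbb R^n\setminus\{0\}$. For an antisymmetric matrix $\Theta$, the divergence of $\Theta e^{\xi\cdot z}$ is $\Theta\xi\,e^{\xi\cdot z}$, and $\xi\cdot\Theta\xi=0$. Using (1) and applying $\mathcal R$, we see that $V_t$ is a uniform limit on $g_t(\Omega^{3\delta})$ of finite sums of brackets of harmonic fields.

We can thus approximate $V_t$ on $g_t(\Omega^{2\delta})$, uniformly in $t$, by a field that is piecewise constant in time and is such a sum at each time. By Grönwall's inequality, its time-one map approximates $g$ on $\Omega^\delta$. Finally, let $B$ be one of these sums. By (3) with $t=N^{-1/2}$, some composition of time-one maps of harmonic fields equals $\mathrm{id}+B/N+O(N^{-3/2})$ on compact sets. As in Euler's method, its iterates converge to the flow of $B$ as $N\to\infty$. ∎

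### 2.2 Small Mappings on the Harmonic Hull

A *complex body* is a compact convex set $K\subset\mathbb C^n$ that is invariant under conjugation, contains $\Omega$, and has $0$ in its interior. Let $\mathcal V(K,\epsilon)$ be the set of real holomorphic mappings $\gamma$ on $K$ with $\det D\gamma=1$ and $\|\gamma-\mathrm{id}\|_K\le\epsilon$.

We call $K$ *controllable* if for every $r\in(1,2]$ there is $\epsilon>0$ such that all members of $\mathcal V(rK,\epsilon)$ are reachable on $\Omega$. A complex body that contains a controllable one is controllable. If $K$ is controllable and $1<r'<r$, then for small $\epsilon$ the members of $\mathcal V(rK,\epsilon)$ are also reachable on $r'\Omega$. To see this, apply the definition to $z\mapsto\gamma(r'z)/r'$.

Our aim is to show that every $\Omega^\delta$ is controllable. We begin by writing a small mapping as a superposition of exponentials. This is a quantitative form of the classical representation of Ehrenpreis and Martineau.

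**Lemma 4.** *Let $K$ be a complex body. There is $C$ with the following property. If $r\in[1,3]$, $\epsilon\le s^C$ and $\gamma\in\mathcal V((r+s)K,\epsilon)$, then there is a measure $\Theta$ on $\mathbb C^n$, with values in the antisymmetric complex matrices, such that*
$$
\int(1+|\xi|)^2e^{rH_K(\xi)}\,d|\Theta|(\xi)\le s^{-C}\epsilon,\qquad\|\gamma-\mathrm{id}-u\|_{rK}\le s^{-C}\epsilon^2,
$$
*where $u(z)=\mathcal R\int e^{\xi\cdot z}\,d\Theta(\xi)\,\xi$.*

*Proof.* Let $w=\gamma-\mathrm{id}$ and
$$
\psi_{jk}(z)=\int_0^1t^{n-2}\big(w_j(tz)z_k-w_k(tz)z_j\big)\,dt .
$$
The matrix $\psi$ is real, antisymmetric, and bounded by $C\epsilon$ on $(r+s)K$. Differentiation gives
$$
u_j:=\sum_k\partial_k\psi_{jk}=w_j-z_j\int_0^1t^{n-1}(\nabla\cdot w)(tz)\,dt .
$$
Cauchy's estimate gives $|Dw|\le C\epsilon/s$ on $rK$. Since $\det(I+Dw)=1$, we get $|\nabla\cdot w|\le C\epsilon^2/s^2$ there. This proves the second inequality. It remains to write $\psi=\int e^{\xi\cdot z}d\Theta$.

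Mollify the gauge function of $K$ at scale $cs$. The result is a smooth convex function $F$, within $s/8$ of the gauge, whose first derivatives are at most $C$ and whose second derivatives are at most $C/s$. Let $V=\{F<r+s/2\}$ and $\nu=(\partial F/\partial z_1,\dots,\partial F/\partial z_n)$. The closure of $V$ lies in the interior of $(r+s)K$. By convexity,
$$
\operatorname{Re}\nu(y)\cdot(y-z)\ge\tfrac12\big(F(y)-F(z)\big)\ge s/8\qquad(y\in\partial V,\ z\in rK).\tag{4}
$$
The Cauchy–Fantappiè–Leray formula for smooth convex domains (Range, 1986, Chapter IV) states that
$$
\psi(z)=\int_{\partial V}\frac{\psi(y)\,d\lambda(y)}{(\nu(y)\cdot(y-z))^n},\qquad\lambda=(2\pi i)^{-n}\,\partial F\wedge(\bar\partial\partial F)^{n-1}.
$$
The total variation of $\lambda$ on $\partial V$ is at most $Cs^{1-n}$. Insert the identity $a^{-n}=\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{-ta}dt$, valid for $\operatorname{Re}a>0$. We obtain $\psi=\int e^{\xi\cdot z}d\Theta$, where $\Theta$ is the image under $(t,y)\mapsto t\nu(y)$ of
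$$
\frac{t^{n-1}}{(n-1)!}\,e^{-t\nu(y)\cdot y}\,\psi(y)\,dt\,d\lambda(y).
$$
By (4), $rH_K(t\nu(y))-t\operatorname{Re}\nu(y)\cdot y\le-ts/8$. Integration in $t$ gives the first inequality. ∎

Define the *harmonic hull* of $\Omega$ by
$$
\widehat\Omega=\{z\in\mathbb C^n:\operatorname{Re}\zeta\cdot z\le H_\Omega(\zeta)\text{ for all null }\zeta\}.
$$
This is a convex version of the harmonicity cell of Aronszajn and Lelong. It contains $\Omega$, so $H_{\widehat\Omega}=H_\Omega$ on null vectors.

The set $\mathcal N$ of null vectors with $H_\Omega(\zeta)\le1$ is compact, because $H_\Omega(\zeta)\ge c|\operatorname{Re}\zeta|$. Its convex hull is a neighborhood of $0$, because null vectors span $\mathbb C^n$. Since $\widehat\Omega$ is the polar of $\mathcal N$, it is a complex body and $\{H_{\widehat\Omega}\le1\}=\operatorname{conv}\mathcal N$. By Carathéodory's theorem, every $\xi\in\mathbb C^n$ can be written as
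$$
\xi=\zeta_1+\dots+\zeta_k,\qquad k\le2n+1,\qquad\sum_iH_{\widehat\Omega}(\zeta_i)\le H_{\widehat\Omega}(\xi),\tag{5}
$$
with nonzero null vectors $\zeta_i$. In particular $|\zeta_i|\le C|\xi|$. Thus, on the hull, an exponential factors into harmonic exponentials with no loss in the supremum norm.

For the next three lemmas, put $K=\widehat\Omega$ and $m=2n+3$.

**Lemma 5.** *For every $\xi$ with $|\xi|\le1/\rho$ there is $\xi'$ with $|\xi'-\xi|\le\rho$ such that the following holds. If $b\cdot\xi'=0$, then $\mathcal R(be^{\xi'\cdot z})$ is a sum of at most $C$ brackets $[X_j,[\dots,[X_2,X_1]]]$ of harmonic fields, each with $2\le j\le m$ and*
$$
\prod_i\|X_i\|_{rK}\le\rho^{-C}|b|\,e^{rH_K(\xi)}\qquad(1\le r\le3).
$$

*Proof.* Decompose $\xi$ as in (5). Choose $\xi_0\in\mathbb R^n$ with $\rho/2\le|\xi_0|\le\rho$ so that the partial sums $\xi_i=\xi_0+\zeta_1+\dots+\zeta_i$ satisfy
$$
|\xi_{i-1}\cdot\zeta_i|\ge c\rho|\zeta_i|\qquad(1\le i\le k).
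$$
This is possible for small $c$, since each condition can fail only when $\xi_0$ lies in a slab of width $2\sqrt2\,c\rho$. Let $\xi'=\xi_k$.

Starting from $b_k=b$, use (2) to write $b_ie^{\xi_i\cdot z}=[Z_{\zeta_i},b_{i-1}e^{\xi_{i-1}\cdot z}]$ with $b_{i-1}\cdot\xi_{i-1}=0$. We have
$$
|\zeta_i|\,|b_{i-1}|\le\Big(\frac1{c\rho}+\frac{|\zeta_i|}{(c\rho)^2}\Big)|b_i|\le\rho^{-C}|b_i| .
$$
Expand $b_0$ in a real orthonormal basis of $\xi_0^\perp$ and apply (1). This expresses $be^{\xi'\cdot z}$ as a sum of $n-1$ brackets of length $k+2$, whose entries are complex multiples of fields $Z_\zeta$. Since $\|Z_\zeta\|_{rK}=|\zeta|e^{rH_K(\zeta)}$, the bound on the product of the norms follows from (5).

Finally, write each entry $Z$ as $\mathcal RZ+i\mathcal R(-iZ)$ and expand by multilinearity. Both parts are harmonic fields of norm at most $\|Z\|_{rK}$. ∎

**Lemma 6.** *There is $C$ with the following property. If $r\in[1,2]$, $\epsilon\le s^C$ and $\gamma\in\mathcal V((r+4s)K,\epsilon)$, then there are $P\le s^{-C}$ harmonic fields with $\|X_i\|_{rK}\le s^{-C}\epsilon^{1/m}$ such that $a=e^{X_P}\circ\dots\circ e^{X_1}$ satisfies $\gamma\circ a^{-1}\in\mathcal V(rK,s\epsilon)$.*

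*Proof.* Apply Lemma 4 on $(r+3s)K$. Let $C_1$ be its constant and put $\rho=s^{C_1+2}$. The frequencies with $|\xi|>1/\rho$ contribute at most $s^2\epsilon$ to $u$.

Divide the remaining frequencies into at most $C\rho^{-4n}$ cells $Q$ of diameter at most $\rho$. Apply Lemma 5 to a point of each cell to get $\xi'_Q$, and let $b_Q=\Theta(Q)\xi'_Q$. Antisymmetry gives $b_Q\cdot\xi'_Q=0$. For $\xi\in Q$ and $z\in(r+3s)K$,
$$
|\xi e^{\xi\cdot z}-\xi'_Qe^{\xi'_Q\cdot z}|\le C\rho(1+|\xi|)\,e^{(r+3s)H_K(\xi)} .
$$
Hence $\tilde u=\sum_Q\mathcal R(b_Qe^{\xi'_Q\cdot z})$ is within $Cs^2\epsilon$ of $u$ on $(r+3s)K$.

By Lemma 5, $\tilde u$ is a sum of at most $s^{-C}$ brackets. In each of them, the norms of the entries on $(r+3s)K$ have product at most $\eta=s^{-C}\epsilon$. The exponent in the hypothesis $\epsilon\le s^C$ is chosen last, so $\eta$ may be assumed smaller than any fixed power of $s$.

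Consider one bracket $B$, of length $j$. Rescale its entries, without changing $B$, so that each has norm at most $\eta^{1/j}\le\eta^{1/m}$. The commutator $W_t$ in (3) is a composition of at most $C$ flows. For $z\in(r+2s)K$ it is holomorphic in $t$ on the disc $|t|\le cs\eta^{-1/j}$, where it moves $z$ by at most $s$. Cauchy's estimates in $t$ give
$$
\|B\|_{(r+2s)K}\le s^{-C}\eta,\qquad\|W_1-\mathrm{id}-B\|_{(r+2s)K}\le s^{-C}\eta^{1+1/m}.
$$

Let $a$ be the composition of the mappings $W_1$ over all the brackets. Together they move a point of $(r+s)K$ by at most $s^{-C}\epsilon$. Such a displacement changes the value of each bracket by at most $s^{-C}\epsilon^2$, by Cauchy's estimate in $z$. Therefore $\|a-\mathrm{id}-\tilde u\|_{(r+s)K}\le s^{-C}\epsilon^{1+1/m}$, and
$$
\|a-\gamma\|_{(r+s)K}\le Cs^2\epsilon+s^{-C}\epsilon^{1+1/m}\le s\epsilon .
$$
The fields that make up $a$ have total norm at most $s^{-C}\epsilon^{1/m}$ on $(r+3s)K$. So $a^{-1}$, obtained by running their flows backwards, maps $rK$ into $(r+s)K$. The claim follows from $\gamma\circ a^{-1}-\mathrm{id}=(\gamma-a)\circ a^{-1}$. ∎

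We iterate with the following parameters. Given $r\in(1,2]$, fix a small $\sigma>0$ such that $r_\infty=r-4\sigma>1$, and put
$$
s_k=\sigma2^{-k},\qquad r_1=r,\qquad r_{k+1}=r_k-4s_k,\qquad\epsilon_{k+1}=s_k\epsilon_k.\tag{6}
$$
Then $r_k$ decreases to $r_\infty$ and $\epsilon_k\le\epsilon_12^{-k(k-1)/2}$. For any fixed $C$, a small choice of $\epsilon_1$ ensures that $\epsilon_k\le s_k^C$ for all $k$, and makes $\sum_ks_k^{-C}\epsilon_k^{1/m}$ as small as we wish.

**Lemma 7.** *The harmonic hull $K=\widehat\Omega$ is controllable.*

*Proof.* Start with $\gamma_1=\gamma\in\mathcal V(rK,\epsilon_1)$. Lemma 6 gives mappings $a_k$ such that $\gamma_{k+1}=\gamma_k\circ a_k^{-1}\in\mathcal V(r_{k+1}K,\epsilon_{k+1})$. The fields used in all the stages have small total norm on $r_\infty K$. If we run their flows in succession, the trajectories from $\Omega$ therefore stay in a fixed compact subset of the interior of $r_\infty K$. On $\Omega$ we have $\gamma=\gamma_{k+1}\circ a_k\circ\dots\circ a_1$, so $a_k\circ\dots\circ a_1\to\gamma$ uniformly.

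It remains to fit these flows smoothly into unit time. Give stage $k$ the interval $[1-2^{1-k},1-2^{-k}]$, and divide it into equal slots, one for each field. The slots have length $\tau_k\ge2^{-k}s_k^C$. Fix $\varphi\in C_c^\infty(0,1)$ with integral $1$. In the slot that starts at $t_0$ and belongs to $X=\nabla h$, where $h(0)=0$, use the potential
$$
h_t=\tau_k^{-1}\varphi\big((t-t_0)/\tau_k\big)\,h .
$$
For each fixed $q$, its $q$th time derivative is $O(\tau_k^{-q-1}s_k^{-C}\epsilon_k^{1/m})$ on $r_\infty K$, which tends to zero as $k\to\infty$. Cauchy's estimates control the spatial derivatives. Hence $h_t$, extended by zero outside $[0,1)$, is smooth in both variables. Its flow satisfies $\Phi_1=\gamma$ on $\Omega$. ∎

### 2.3 From the Hull to Thin Neighborhoods

The hull is much larger than $\Omega^\delta$ when $\delta$ is small. In any one direction, however, a linear stretch closes the gap.

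**Lemma 8.** *For every $\xi\in\mathbb C^n\setminus\{0\}$ and $\delta>0$ there is a controllable complex body $K$ with $H_K(\xi)<H_\Omega(\xi)+\delta|\xi|$.*

*Proof.* For a real symmetric positive definite $A$ with $\det A=1$, let $K_A=A^{-1}\widehat{A\Omega}$. Write $\gamma=A^{-1}\circ(A\gamma A^{-1})\circ A$ and apply Lemma 7 to $A\Omega$. This shows that $K_A$ is controllable. If $A^{-1}\zeta$ is null, then
$$
H_{K_A}(\zeta)=H_{A\Omega}(A^{-1}\zeta)=H_\Omega(\zeta).
$$

Suppose first that $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent. Choose $M\in GL(n,\mathbb R)$ with $M\xi=e_1+ie_2$, and let $A^{-1}$ be the positive multiple of $(M^\top M)^{1/2}$ with determinant $1$. Then $A^{-1}\xi$ is null, and we are done.

Otherwise $\xi=\lambda\omega$ with $\lambda\in\mathbb C$ and $\omega$ a real unit vector. Take a real unit vector $\omega'\perp\omega$ and $t>0$. Choose $A$ so that $A^{-1}(\omega+it\omega')$ is null. Its conjugate is also null. With $\zeta_\pm=\frac\lambda2(\omega\pm it\omega')$ we get $H_{K_A}(\xi)\le H_\Omega(\zeta_+)+H_\Omega(\zeta_-)$, and the right side tends to $H_\Omega(\xi)$ as $t\to0$. ∎

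To combine different directions, we adapt the compositional splitting lemma of Forstnerič (2003) to real measure-preserving mappings.

**Lemma 9.** *Let $K,K',K''$ be complex bodies with $H_K=\min(H_{K'},H_{K''})$. If $K'$ and $K''$ are controllable, then so is $K$.*

*Proof.* Note that $K\subset K'\cap K''$. Let $r\in[1,2]$, $\epsilon\le s^C$ and $\gamma\in\mathcal V((r+4s)K,\epsilon)$. Apply Lemma 4 on $(r+3s)K$. Write $u=Y+X$, where $Y$ collects the frequencies with $H_{K'}(\xi)=H_K(\xi)$ and $X$ collects the others. Both fields are real and divergence-free. The moment bound shows that they extend holomorphically, with
$$
\|Y\|_{(r+3s)K'}\le s^{-C}\epsilon,\qquad\|X\|_{(r+3s)K''}\le s^{-C}\epsilon .
$$
The first-order terms in $e^{-Y}\circ\gamma\circ e^{-X}$ cancel. By Cauchy's estimates, this mapping is within $s^{-C}\epsilon^2$ of the identity on $rK$. It thus belongs to $\mathcal V(rK,s\epsilon)$, provided the exponent in the condition $\epsilon\le s^C$ is large enough.

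Now let $\gamma_1=\gamma\in\mathcal V(rK,\epsilon_1)$ with $r\in(1,2]$, and iterate with the parameters (6). We obtain
$$
\gamma_{k+1}=e^{-Y_k}\circ\gamma_k\circ e^{-X_k}\in\mathcal V(r_{k+1}K,\epsilon_{k+1}).
$$
Fix $1<r''<r'<r_\infty$ and let $\eta=\sum_ks_k^{-C}\epsilon_k$, which tends to zero with $\epsilon_1$. For small $\eta$,
$$
\alpha_k=e^{X_k}\circ\dots\circ e^{X_1}\in\mathcal V(r'K'',\eta),\qquad\beta_k=e^{Y_1}\circ\dots\circ e^{Y_k}\in\mathcal V(r'K',\eta),
$$
and $\gamma=\beta_k\circ\gamma_{k+1}\circ\alpha_k$ on $\Omega$. By Montel's theorem, a subsequence of $(\alpha_k,\beta_k)$ converges locally uniformly to a pair $(\alpha,\beta)$ in the same classes. Then $\gamma=\beta\circ\alpha$ on $\Omega$.

If $\eta$ is small enough, then $\alpha$ is reachable on $\Omega$, its image lies in $r''\Omega$, and $\beta$ is reachable on $r''\Omega$. Hence $\gamma$ is reachable on $\Omega$. ∎

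We now shrink a large ball to a thin neighborhood of $\Omega$ in finitely many steps, as in Grauert's method of bumps.

**Lemma 10.** *For every $\delta>0$, the complex body $\Omega^\delta$ is controllable.*

*Proof.* Support functions can be approximated uniformly on the unit sphere by smooth ones. So there is a conjugation-invariant support function $H_0$, smooth away from $0$, such that $H_0-\frac\delta4|\xi|$ is convex and
$$
H_\Omega+\tfrac\delta2|\xi|\le H_0\le H_\Omega+\delta|\xi| .
$$
By Lemma 8 and compactness, there are controllable bodies $K_1,\dots,K_J$ such that the open cones $U_j=\{H_{K_j}<H_0\}$ cover $\mathbb C^n\setminus\{0\}$. Let $\chi_1,\dots,\chi_J$ be a subordinate smooth partition of unity, homogeneous of degree zero and invariant under conjugation.

Choose $R$ so large that the complex ball of radius $R$ around $0$ contains $K_1$ and $\Omega^\delta$. This ball is controllable. For $0\le p<N$ and $0\le j\le J$, define
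$$
H_{p,j}=H_0+\frac{p+\chi_1+\dots+\chi_j}N\,\big(R|\xi|-H_0\big).
$$
At points of the unit sphere, the Hessian of $H_{p,0}$ is at least $\delta/4$ in tangential directions, and the Hessian of $H_{p,j}$ differs from it by $O(1/N)$. All these functions are homogeneous of degree one, so they are convex when $N$ is large. They are at least $H_0$, and hence are the support functions of complex bodies $K_{p,j}$. We have $K_{p,J}=K_{p+1,0}$, and $K_{N-1,J}$ is the ball.

Suppose that $K'=K_{p,j}$ is controllable, with $j\ge1$. Let $K=K_{p,j-1}$ and $K''=\operatorname{conv}(K\cup K_j)$. The body $K''$ is controllable because it contains $K_j$. Both $H_{K'}$ and $H_{K''}$ are at least $H_K$. The first equals $H_K$ outside $U_j$, and the second equals $H_K$ on $U_j$. By Lemma 9, $K$ is controllable.

Downward induction shows that $K_{0,0}$ is controllable, and $K_{0,0}\subset\Omega^\delta$. ∎

*Proof of Theorem 1, "if" part.* Take $\delta$ from Lemma 3. Let $K=\Omega^{\delta/4}$ and choose $r\in(1,2]$ with $rK\subset\Omega^{\delta/2}$. Let $f$ be one of the approximating compositions in Lemma 3. It is real and injective, has unit Jacobian determinant, and is reachable on $\Omega^\delta\cap\mathbb R^n$.

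As $f\to g$ on $\Omega^\delta$, the mapping $\gamma=f^{-1}\circ g$ becomes defined on $rK$ and converges uniformly to the identity there. By Lemma 10, $\gamma$ is reachable on $\Omega$ once $f$ is close enough to $g$. Since $\gamma(\Omega)\subset\Omega^\delta\cap\mathbb R^n$, the mapping $g=f\circ\gamma$ is reachable on $\Omega$. ∎

### 2.4 Regularity of Potential Flows

The remaining statements follow from interior estimates for Laplace's equation. Let $F$ be a harmonic function with vector or matrix values, bounded in norm by $\ell$ on a real ball $B(y,R)$. Its derivatives at $y$ along any $k$ real unit vectors are at most $(nk/R)^k\ell$ (Gilbarg and Trudinger, 2001, Section 2.7). For $z\in\mathbb C^n$, the $k$th term of its Taylor series at $y+z$ is therefore at most $(\sqrt2\,en|z|/R)^k\ell$. So $F$ extends holomorphically, with
$$
\|F(y+z)\|\le2\ell\qquad\text{for }|z|<R/(8n).\tag{7}
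$$

*Proof of Theorem 1, "only if" part.* By compactness, there is $R>0$ such that $\nabla h_t$ is harmonic and uniformly bounded on all the balls $B(\Phi_t(x),R)$ with $x\in\Omega$ and $t\in[0,1]$. By (7), it extends to complex balls of a fixed radius, continuously in $t$. The flow is therefore defined near $\Omega$ and depends analytically on the initial point. It is injective by uniqueness for ordinary differential equations, and $\det D\Phi_1=1$ because $\nabla\cdot\nabla h_t=0$. ∎

*Proof of Theorem 2.* Let $\ell(t)=\max_{\Phi_t(\Omega)}\|D^2h_t\|$. Grönwall's inequality gives $\|(D\Phi_t)^{-1}\|\le e^\Lambda$ on $\Omega$. A shortest segment from $\Phi_t(0)$ to the boundary of $\Phi_t(\Omega)$ is the image of a curve of length at least $d$. Hence $\Phi_t(\Omega)$ contains the ball of radius $R=de^{-\Lambda}$ around $\Phi_t(0)$.

Apply (7) to $D^2h_t$. The field $\nabla h_t$ extends to the complex ball of radius $R/(8n)$ around $\Phi_t(0)$, with Lipschitz constant at most $2\ell(t)$. By Grönwall's inequality again, a complex trajectory that starts within $e^{-2\Lambda}R/(8n)$ of $0$ stays in these balls until time $1$. This gives the stated extension of $\Phi_1$.

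The shear $g_\tau$ is injective and analytic with $\det Dg_\tau=1$, so it is reachable by Theorem 1. Every derivative of $g_\tau-\mathrm{id}$ is bounded by $e^{-1/\tau}$ times a polynomial in $1/\tau$, and thus tends to zero. Finally, $g_\tau$ has a pole at $i\tau e_1$. Any potential flow that realizes it must therefore satisfy $de^{-3\Lambda}/(8n)\le\tau$. ∎
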